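# Positive Synchronization by Common Linear Time-Invariant Protocols: Direct Actuation and Expander Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when identical positive agents on an undirected graph can be synchronized while their states stay nonnegative. The agents run a common linear time-invariant protocol of arbitrary finite order, which starts from rest and uses only the relative measurement. A state is called directly actuated if its coordinate axis lies in the range of the input matrix. Consider irreducible, exponentially unstable agents whose imaginary-axis eigenvalues, if any, are geometrically simple. We prove that every connected graph admits such a protocol if and only if the agent is stabilizable and the number of directly actuated states is at least the geometric multiplicity of each eigenvalue in the open right half-plane. If no state is directly actuated, networks with bounded degrees and edge weights bounded below must be expanders, even when the protocol is redesigned for each graph. For a class of single-input agents, the admissible growth rate on $N$ agents is of order $1/N$ on rings and $N^{-2/d}$ on tori of dimension $d\ge3$.

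## I. Introduction

### A. Motivation

Without sign constraints, the synchronization problem for identical linear agents has a simple answer. If the agent is stabilizable, a suitably scaled Riccati gain synchronizes any connected network [2]. When the states are populations or amounts of material, the protocol must also keep them nonnegative. No answer of comparable generality appears to be known in that case.

Earlier work fixes the form of the controller. Valcher and Misra [3] study supervisory static output feedback. Valcher and Zorzan [4] give necessary conditions and sufficient conditions for static gains and single-input agents, and solve several special cases. Several inputs and directed graphs are treated in [5], [6]. A dynamic protocol with a prescribed observer structure appears in [7], while [8] relies on an auxiliary network of reference generators.

Our starting point is the work of Gurpegui, Jeeninga, Tegling and Rantzer [1], who obtain a static gain from the Linear Regulator problem. Their design applies when the nonzero Laplacian eigenvalues lie in an interval $[\beta,\gamma]$ with $\gamma/\beta$ below a constant set by the agent. On sparse networks, a finite bound of this kind requires expansion. We ask whether the requirement comes from the design or from positivity itself, and whether controllers with memory can remove it.

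For common linear time-invariant protocols of any finite order on undirected graphs, the contributions are:

(i) A necessary and sufficient condition for positive synchronization on every connected graph, for irreducible, exponentially unstable agents with geometrically simple imaginary-axis eigenvalues (Theorem 4 and Corollary 5).

(ii) A proof that exponentially unstable agents with no directly actuated state need expanders, among graphs with bounded degrees and weights bounded below (Theorem 8).

(iii) Bounds on the admissible growth rate for single-input agents with positive off-diagonal couplings, a nonnegative input vector and no directly actuated state. They are sharp in order on rings and on tori of dimension at least three (Theorem 9).

The scale fragilities of [9] concern fixed gains on growing networks. Here both the gains and the controller order may depend on the graph. Reading stabilization as the omission of values by an analytic function is a classical idea [10], [11], and our impossibility proofs combine it with a bound on the loop gain that follows from positivity. The general construction works with closed-loop responses, as in [12]. The ring protocol adapts the persistent random walk of [13].

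## II. Model Description

### A. Notation

Matrix inequalities and absolute values are entrywise. The coordinate vectors are $e_q$, the all-ones vector is $\mathbf 1$, and $\mathbb C_+$ is the open right half-plane. A real rational matrix is *stable* if it has no finite pole in $\operatorname{Re}s\ge0$; it need not be proper. A strictly proper rational matrix and its inverse Laplace transform are denoted by the same letter, with arguments $s$ and $t$. Convolution in time is written $*$.

### B. Graph Description

Graphs are undirected and connected, with $N\ge2$ nodes and weights $w_{ij}\ge0$. The Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\phi_1,\dots,\phi_N$.

Let $\mathbb G_D$ be the set of graphs whose nonzero weights are at least $1$ and whose weighted degrees are at most $D$. Such graphs satisfy $2\le\lambda_N\le2D$. A family $\mathcal F\subseteq\mathbb G_D$ is an *expander family* if $\inf_{\mathcal F}\lambda_2>0$. Paths, rings and tori have unit weights.

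### C. Multi-agent Systems

The agents and their measurements are
$$\dot x_i=Ax_i+Bu_i,\qquad \zeta_i=\sum_jw_{ij}(x_i-x_j).\tag{1}$$
The matrix $A\in\mathbb R^{n\times n}$ is Metzler, that is, its off-diagonal entries are nonnegative. The matrix $B\in\mathbb R^{n\times m}$ may have entries of either sign. After removing redundant inputs, it has rank $m\ge1$.

A *protocol* is a law
$$u_i=-K(s)\zeta_i,\qquad i=1,\dots,N,\tag{2}$$
where $K$ is a proper real rational matrix, common to all agents, and the controllers start from rest. The matrix $K$ may depend on the graph. Controller states may have either sign, and no input bound is imposed.

Write $x(t)=\Phi(t)x(0)$, with $n\times n$ blocks $\Phi_{ij}$. Diagonalizing $\mathcal L$ gives
$$\Phi=\sum_{l=1}^N\phi_l\phi_l^\top\otimes X_{\lambda_l},\qquad X_\lambda(s)=\big(sI-A+\lambda BK(s)\big)^{-1}.\tag{3}$$

### D. Positive Systems

Let $a$ be the largest real part of an eigenvalue of $A$, and put $\operatorname{mult}(\sigma)=\dim\ker(\sigma I-A)$. We use standard Perron–Frobenius theory [14]. The number $a$ is an eigenvalue. If $A$ is irreducible, then $a$ is simple with positive left and right eigenvectors, and $e^{At}>0$ for $t>0$. In that case all other eigenvalues of $A$, and all eigenvalues of its proper principal submatrices, have real part less than $a$.

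**Definition 1.** A protocol achieves *positive synchronization* if $\Phi(t)\ge0$ for all $t\ge0$, and $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial agent states. A graph *admits* positive synchronization if such a protocol exists for it.

**Definition 2.** State $q$ is *directly actuated* if $e_q\in\operatorname{range}B$. The number of directly actuated states is denoted by $r$.

## III. Preliminaries

### A. Modal Decomposition

For a minimal realization $(A_c,B_c,C_c,D_c)$ of $K$, define
$$\mathcal A_\lambda=\begin{bmatrix}A-\lambda BD_c&-\lambda BC_c\\B_c&A_c\end{bmatrix},\qquad \chi(s,\lambda)=\det(sI-\mathcal A_\lambda).$$
A Schur complement gives
$$\chi(s,\lambda)=\det(sI-A_c)\det\big(sI-A+\lambda BK(s)\big).\tag{4}$$

**Lemma 1.** *The agents synchronize if and only if $\chi(\cdot,\lambda_l)$ is Hurwitz for every $l\ge2$. Moreover, $\chi$ has degree at most $m$ in $\lambda$, and $\lambda^{\operatorname{mult}(\sigma)}$ divides $\chi(\sigma,\lambda)$.*

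*Proof.* By (3), synchronization means that $X_{\lambda_l}(t)\to0$ for $l\ge2$. We have
$$X_\lambda(s)=[I\ \ 0](sI-\mathcal A_\lambda)^{-1}[I\ \ 0]^\top.$$
For $\lambda\ne0$ this realization is minimal. Indeed, a left or right eigenvector of $\mathcal A_\lambda$ with zero first block would give an uncontrollable or unobservable mode of the controller. This proves the first claim.

The difference $\mathcal A_\lambda-\mathcal A_0$ is $\lambda$ times a matrix of rank at most $m$, which gives the degree bound. Left null vectors of $\sigma I-A$, padded with zeros, are left null vectors of $\sigma I-\mathcal A_0$. This gives the divisibility. ∎

### B. Omitted Values

We use two results on holomorphic maps into the complex projective space $\mathbb P^m$.

- **Picard's theorem for hyperplanes** [15]. A holomorphic map $\mathbb C\to\mathbb P^m$ that omits $2m+1$ hyperplanes in general position is constant.
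- **Zalcman's rescaling lemma** [16]. Suppose holomorphic maps $f_\nu$ from a plane domain to $\mathbb P^m$ have no locally uniformly convergent subsequence. Then there are points $s_\nu$ in a compact subset and numbers $\rho_\nu\to0^+$ such that a subsequence of $f_\nu(s_\nu+\rho_\nu w)$ converges, locally uniformly on $\mathbb C$, to a nonconstant holomorphic map.

They have the following Montel-type consequence.

**Lemma 2.** *Let $\chi_\nu(s,\lambda)$ be polynomials of degree at most $m$ in $\lambda$, with coefficients holomorphic on $\mathbb C_+$. Suppose that $\chi_\nu(\cdot,\mu_{\nu,l})$ is zero-free for $l=1,\dots,2m+1$, where $\mu_{\nu,l}\to\mu_l$ and the $\mu_l$ are distinct. Then, along a subsequence and after multiplication by zero-free holomorphic functions of $s$, the coefficients converge locally uniformly. The limit $\chi_\infty(s,\cdot)$ is a nonzero polynomial for every $s\in\mathbb C_+$.*

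*Proof.* The coefficients define maps $f_\nu:\mathbb C_+\to\mathbb P^m$. Let $\mathcal H_l$ be the hyperplane of polynomials vanishing at $\mu_l$. These hyperplanes are in general position, by the Vandermonde determinant. By Hurwitz's theorem, a limit of the $f_\nu$, or of their rescalings, either omits $\mathcal H_l$ or has its image in $\mathcal H_l$. The second case occurs for at most $m$ indices.

Suppose no subsequence converges, and take a nonconstant rescaled limit. If it lies in exactly $j$ of the hyperplanes, divide by the corresponding factors $\lambda-\mu_l$. The result is a nonconstant map $\mathbb C\to\mathbb P^{m-j}$ that omits $2m+1-j\ge2(m-j)+1$ hyperplanes in general position. This is impossible.

Hence a subsequence converges, and its limit omits some $\mathcal H_l$. Dividing $\chi_\nu$ by $\chi_\nu(s,\mu_{\nu,l})$ gives the claim. ∎

The next lemma quantifies the classical relation between diameter and the number of distinct eigenvalues.

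**Lemma 3.** *A graph in $\mathbb G_D$ of diameter at least $M$ has $M$ nonzero Laplacian eigenvalues at mutual distances at least $(2D)^{-M}$.*

*Proof.* Take a maximal $(2D)^{-M}$-separated subset of the spectrum that contains $0$. Suppose it has $j\le M$ elements, and let $q$ be the monic polynomial with these roots. Then $\|q(\mathcal L)\|_2\le(2D)^{-M}(2D)^{j-1}<1$. For two nodes at distance $j$, however, the corresponding entry of $q(\mathcal L)$ equals that of $\mathcal L^j$, which has modulus at least $1$. ∎

## IV. Problem Formulation and Main Results

**Problem 1.** Characterize the agents for which every connected graph admits positive synchronization.

**Problem 2.** For agents with no directly actuated state, determine what positive synchronization requires of a sparse network.

Problem 1 is treated here and Problem 2 in Section V.

**Theorem 4.** *Consider the agents (1) and protocols (2).*

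*(a) Suppose that $A$ is irreducible, $a>0$, $(A,B)$ is stabilizable, and $\operatorname{mult}(\sigma)\le r$ whenever $\operatorname{Re}\sigma\ge0$. Then every connected graph admits positive synchronization.*

*(b) Suppose that $\operatorname{mult}(\sigma)>r$ for some $\sigma\in\mathbb C_+$. Then only finitely many paths admit positive synchronization.*

**Corollary 5.** *Let $A$ be irreducible with $a>0$, and let $\operatorname{mult}(\sigma)\le1$ on the imaginary axis. Every connected graph admits positive synchronization if and only if $(A,B)$ is stabilizable and*
$$r\ \ge\ \max_{\sigma\in\mathbb C_+}\operatorname{mult}(\sigma).\tag{5}$$
*For $m=1$ the assumption on the imaginary axis can be dropped, and (5) can be replaced by the condition that $B$ has exactly one nonzero entry.*

*Proof.* Stabilizability is necessary, since $x_1-x_2$ obeys the dynamics $(A,B)$. Condition (5) forces $r\ge1$, so Theorem 4 gives both directions. For $m=1$, stabilizability implies $\operatorname{mult}(\sigma)\le1$ on $\operatorname{Re}\sigma\ge0$. ∎

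### A. Protocol Design

Assume the hypotheses of Theorem 4(a), so that $r\ge1$. List the directly actuated states first and partition $A$ accordingly. Define
$$J=\begin{bmatrix}I_r\\0\end{bmatrix},\qquad R_0(s)=\begin{bmatrix}0&0\\0&(sI-A_{22})^{-1}\end{bmatrix},\qquad U_0(s)=\big[I_r\ \ \ A_{12}(sI-A_{22})^{-1}\big].$$
Then $(sI-A)R_0+JU_0=I$. The function $R_0(t)\ge0$ is the response of an agent whose directly actuated states are held at zero. Put $F_0(t)=e^{At}-R_0(t)$.

The response $R_0$ may be unstable, but it grows more slowly than $e^{at}$. This allows it to be stabilized by a change that is small relative to $F_0$.

**Lemma 6.** *For every $\delta>0$ there is a stable, strictly proper $R$ such that*
$$|R(t)-R_0(t)|\le\delta F_0(t)\qquad(t\ge0),\tag{6}$$
*and such that $\Pi=I-(sI-A)R$ satisfies $\Pi^2=\Pi$ and has its columns in the range of $B$.*

*Proof.* **Step 1: a norm that controls (6).** We have $F_0(s)=(sI-A)^{-1}JU_0(s)$. By irreducibility, $e^{At}J>0$ and no column of $A_{12}e^{A_{22}t}$ vanishes for $t>0$. Hence $F_0(t)>0$ for $t>0$. Also, $F_0(t)$ is analytic and $e^{-at}F_0(t)$ tends to a positive matrix. So there are $c>0$ and an integer $\kappa\ge1$ with
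$$F_0(t)\ge c\min(t,1)^\kappa e^{at}\,\mathbf 1\mathbf 1^\top.\tag{7}$$

Choose $\theta\in(0,a)$ larger than the real parts of the eigenvalues of $A_{22}$ and of the eigenvalues of $A$ other than $a$. For a rational matrix $Y$, put
$$\|Y\|_\theta=\sup_{\operatorname{Re}s\ge\theta}|s+1|^{\kappa+2}\,\|Y(s)\|.$$
If this is finite, the derivatives of $Y(t)$ up to order $\kappa$ vanish at $0$. Laplace inversion along $\operatorname{Re}s=\theta$ bounds the $\kappa$th derivative by $C\|Y\|_\theta e^{\theta t}$. Thus $\|Y(t)\|\le C\|Y\|_\theta\,t^\kappa e^{\theta t}$. By (7), inequality (6) holds once $\|R-R_0\|_\theta$ is small enough.

**Step 2: reduction to $r$ inputs.** For $W\in\mathbb R^{m\times r}$, let
$$\Gamma(s)=J+\frac{s-a}{(s+1)^{\kappa+3}}\,BW.$$
The matrix $[aI-A\ \ \Gamma(a)]$ has full row rank, because the left Perron vector is positive.

Let $\sigma\ne a$ be an eigenvalue with $\operatorname{Re}\sigma\ge0$. By stabilizability, the range of $B$ maps onto the cokernel of $\sigma I-A$, which has dimension at most $r$. As $W$ runs over complex matrices, the columns of $\Gamma(\sigma)$ run independently over the complexified range of $B$. So $[\sigma I-A\ \ \Gamma(\sigma)]$ has full row rank for all $W$ outside a proper algebraic set.

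We can therefore choose an arbitrarily small real $W$ for which $[sI-A\ \ \Gamma(s)]$ has full row rank throughout $\operatorname{Re}s\ge0$. The Smith form over the ring of stable rational functions gives stable $R_*,U_*$ with
$$(sI-A)R_*+\Gamma U_*=I.$$
For small $W$, the matrix $\Gamma^-=(J^\top\Gamma)^{-1}J^\top$ is a stable left inverse of $\Gamma$, bounded on $\operatorname{Re}s\ge0$ uniformly in $W$.

**Step 3: removal of the unstable poles.** Put
$$\tilde R=(sI-A)^{-1}(I-\Gamma U_0)=R_0-\frac{(s-a)(sI-A)^{-1}BWU_0}{(s+1)^{\kappa+3}}.$$
Both $(s-a)(sI-A)^{-1}$ and $U_0$ are bounded on $\operatorname{Re}s\ge\theta$. Hence $\|\tilde R-R_0\|_\theta=O(\|W\|)$. Choose a real polynomial $\pi$, with all zeros in the strip $0\le\operatorname{Re}s<\theta$, such that $\pi\tilde R$ is stable.

The function $\omega(s)=(s-2\theta-1)/(s+1)$ satisfies $|\omega|\le1$ on $\operatorname{Re}s\ge\theta$ and $|\omega|>1$ in the strip. Fix a large integer $M$. Let $q_j$ be the real polynomial of degree less than $\deg\pi$ that interpolates $(s+1)^M\omega^{-j}$ at the zeros of $\pi$, with multiplicities. The interpolation data tend to zero as $j\to\infty$, so $q_j\to0$. Set
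$$h_j=\frac{\omega^jq_j}{(s+1)^M},\qquad R_1=(1-h_j)\tilde R+h_jR_*,\qquad U_1=(1-h_j)U_0+h_jU_*.$$
The function $(1-h_j)/\pi$ is stable, so $R_1$ is stable. Moreover, $(sI-A)R_1=I-\Gamma U_1$. If $M$ is large enough, then $\|R_1-\tilde R\|_\theta=\|h_j(R_*-\tilde R)\|_\theta\to0$ as $j\to\infty$.

**Step 4: the projection.** Let $R=R_1(I-\Gamma\Gamma^-)$, which is stable. Then
$$\Pi=\Gamma U,\qquad U=U_1+\Gamma^--U_1\Gamma\Gamma^-.$$
Since $U\Gamma=I$, we have $\Pi^2=\Pi$. The columns of $\Gamma$, and hence of $\Pi$, lie in the range of $B$. Finally, $R_0J=0$ gives
$$R-R_0=(R_1-R_0)(I-\Gamma\Gamma^-)-R_0(\Gamma-J)\Gamma^-.$$
Choosing first $W$ small and then $j$ large makes $\|R-R_0\|_\theta$ arbitrarily small. In particular, $R$ is strictly proper. ∎

**Protocol 1.** Given a graph with $N$ nodes, take $R$ and $\Pi$ from Lemma 6 with $\delta=1/(2N+1)$. For a gain $k>0$, set
$$z(s)=\frac{\det(sI-A)}{(s+1)^{n-1}},\qquad K(s)=\frac{k}{z(s)}\,(B^\top B)^{-1}B^\top\,\Pi(s)\,(sI-A).$$

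*Proof of Theorem 4(a).* We show that Protocol 1 works for all large $k$. It is proper, since $\Pi$ and $(sI-A)/z$ are proper. Put
$$F=(sI-A)^{-1}\Pi=(sI-A)^{-1}-R,\qquad \Psi=(zI+k\mathcal L)^{-1}.$$
We have $sI-A+\lambda BK=(I+k\lambda\Pi/z)(sI-A)$. Since $\Pi^2=\Pi$, it follows that
$$X_\lambda=R+\frac{zF}{z+k\lambda},\qquad \Phi=I\otimes R+\Psi\otimes zF.\tag{8}$$

**Synchronization.** The matrix $zF$ is stable and proper. Write $z(s)=s+c_0-\varphi(s)$ with $\varphi$ stable and strictly proper, and let $C_0>0$ bound $|z(s)-s|$ on $\operatorname{Re}s\ge0$. For $\mu\ge2C_0$, on that half-plane,
$$|z+\mu|\ge\tfrac12|s+\mu|,\qquad \Big|\frac1{z+\mu}-\frac1{s+\mu}\Big|\le\frac{2C_0}{|s+\mu|^2}.$$
So all $X_{\lambda_l}$ with $l\ge2$ are stable once $k\lambda_2\ge2C_0$. Inversion along the imaginary axis also shows that the impulse response of $1/(z+\mu)$ is
$$e^{-\mu t}+O(1/\mu),\qquad\text{uniformly in }t\ge0.\tag{9}$$

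**Reduction of positivity.** Fix an entry $f$ of $F$. By (6), $F(t)\ge(1-\delta)F_0(t)$, so $f(t)>0$ for $t>0$. Let $f_0$ be its value at $t=0$. Then $z(s)f(s)=f_0+y(s)$, where $y=\dot f+c_0f-\varphi*f$ is bounded and integrable. Define the $N\times N$ matrix
$$\Theta(t)=f_0\Psi(t)+(\Psi*y)(t).$$
We claim that, for large $k$ and all $t\ge0$,
$$\Theta(t)\ge0,\qquad \Theta_{ii}(t)\ge\frac{f(t)}{2N}.\tag{10}$$
Given (10) for every entry $f$, the off-diagonal blocks of $\Phi(t)$ are nonnegative by (8). The diagonal blocks are at least $-\delta F_0+(1-\delta)F_0/(2N)=0$. It remains to prove (10).

**Small times.** Let $P(t)=e^{-\mathcal Lt}$. Then $P_{ii}(t)\ge1/N$. Each $P_{ij}(t)$ lies between two positive multiples of $\min(t,1)^{\operatorname{dist}(i,j)}$. Hence, with $C$ depending only on the graph,
$$P(k\tau)\le C\,P(kt)\qquad(0\le\tau\le t,\ k>0).\tag{11}$$
Expanding $\Psi$ in powers of $\varphi$ gives
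$$\Psi(t)=e^{-c_0t}P(kt)+\sum_{l\ge1}\int_0^t\varphi^{*l}(t-\tau)\frac{\tau^l}{l!}e^{-c_0\tau}P(k\tau)\,d\tau.$$
By (11), $\Psi_{ij}(t)=(1+O(t))P_{ij}(kt)$ as $t\to0$, uniformly in $k$.

If $f_0>0$, a second use of (11) yields
$$\Theta_{ij}(t)=(1+O(t))\,P_{ij}(kt)f(t).$$
If $f_0=0$, analyticity and positivity of $f$ give $\dot f>0$ and $y=(1+O(t))\dot f$ for small $t>0$. Then
$$\Theta_{ij}(t)=(1+O(t))\int_0^tP_{ij}(k\tau)\dot f(t-\tau)\,d\tau.$$
In both cases, (10) holds on an interval $[0,t_0]$ that does not depend on $k$.

**Large times.** The zero eigenvalue of $\mathcal L$ contributes $f(t)\mathbf 1\mathbf 1^\top/N$ to $\Theta(t)$. By (9), the contributions of the other eigenvalues tend to zero as $k\to\infty$, uniformly on $[t_0,\infty)$. By (7), $f$ is bounded away from zero on this interval. So (10) holds there for large $k$. ∎

### B. Necessity

Positivity limits the number of feedback channels that can have high gain.

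**Lemma 7.** *There is $\xi_0>0$, depending only on $A-aI$ and $B$, with the following property. Suppose a protocol achieves positive synchronization on some graph. Then, for every real $s\ge a+\xi_0$ that is not an eigenvalue of $A_c$, the polynomial $\chi(s,\cdot)$ has at most $r$ roots in $|\lambda|<\lambda_N$, counted with multiplicity.*

*Proof.* Equal initial states produce zero inputs, so $\sum_j\Phi_{ij}(t)=e^{At}$. Take an eigenvector $\phi$ for $\lambda_N$, scaled so that $\phi_i=1=\max_j|\phi_j|$ for some node $i$. By (3), $X_{\lambda_N}(t)=\sum_j\phi_j\Phi_{ij}(t)$. Positivity therefore gives
$$0\le Y(t):=e^{At}-X_{\lambda_N}(t)\le2e^{At}.$$

Put $\xi=s-a$ and $A_0=A-aI$. For large $\xi$,
$$0\le Y(s)\le2(\xi I-A_0)^{-1}=2I/\xi+O(\xi^{-2}).$$
Hence the off-diagonal entries of
$$T:=(\xi I-A_0)Y(s)=\lambda_NBK(s)X_{\lambda_N}(s)$$
are $O(1/\xi)$. If state $q$ is not directly actuated, there is a fixed vector $c$ with $c^\top B=0$ and $c_q=1$. Then $c^\top T=0$, so also $T_{qq}=O(1/\xi)$. All these constants depend only on $A_0$ and $B$.

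Thus all Gershgorin discs of $T$ have radius $O(1/\xi)$, and $n-r$ of them have centers of size $O(1/\xi)$. The connected components of the union of the discs that contain these $n-r$ discs lie within $O(1/\xi)$ of the origin. So, for $\xi\ge\xi_0$, at least $n-r$ eigenvalues of $T$ have modulus at most $1/2$.

Let $g_1,\dots,g_n$ be the eigenvalues of $G=BK(s)(sI-A)^{-1}$. Since $T=I-(I+\lambda_NG)^{-1}$, at least $n-r$ of them satisfy $|\lambda_Ng_j|\le1$. By (4), $\chi(s,\lambda)=\chi(s,0)\prod_j(1+\lambda g_j)$ with $\chi(s,0)\ne0$. The claim follows. ∎

*Proof of Theorem 4(b).* Suppose that paths with $N_\nu\to\infty$ nodes admit positive synchronization, and let $\chi_\nu$ be the associated polynomials. Every $\mu\in[0,4]$ is a limit of nonzero path eigenvalues $2-2\cos(\pi l/N_\nu)$. Lemmas 1 and 2 provide a limit $\chi_\infty$. By Hurwitz's theorem, $\chi_\infty(\cdot,\mu)$ is either zero-free on $\mathbb C_+$ or identically zero, for each $\mu\in[0,4]$. The second case occurs for at most $m$ values of $\mu$.

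Write $\chi_\infty(s,\lambda)=\lambda^j\psi(s,\lambda)$ with $\psi(\cdot,0)\not\equiv0$. The functions $\psi(\cdot,\mu)$ are zero-free for small $\mu>0$. Another use of Hurwitz's theorem shows that $\psi(\cdot,0)$ is zero-free. Thus the root $\lambda=0$ of $\chi_\infty(s,\cdot)$ has the same multiplicity $j$ for every $s\in\mathbb C_+$.

At $s=\sigma$, Lemma 1 gives $j\ge\operatorname{mult}(\sigma)$. Now choose a real $s_1\ge a+\xi_0$ that is not a pole of any of the countably many controllers. At $s=s_1$, Lemma 7 and Rouché's theorem give $j\le r$. This contradicts $\operatorname{mult}(\sigma)>r$. ∎

## V. Graph Families with Eigenvalue Bounds

### A. Expander Families

For agents with no directly actuated state, a bound on $\lambda_N/\lambda_2$ as in [1] cannot be avoided within $\mathbb G_D$.

**Theorem 8.** *Let $a>0$ and $r=0$. For every $D$ there is $\beta>0$, depending only on $A$, $B$ and $D$, such that every graph in $\mathbb G_D$ that admits positive synchronization has $\lambda_2\ge\beta$.*

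*Proof.* Otherwise there is a sequence of such graphs with $\lambda_2\to0$. Their sizes tend to infinity because the weights are at least $1$. Their diameters then tend to infinity because the degrees are bounded. Lemma 3 gives $2m+1$ uniformly separated nonzero eigenvalues, which converge along a subsequence. Lemmas 1 and 2 provide a limit $\chi_\infty$.

Since $\lambda_2\to0$, the function $\chi_\infty(\cdot,0)$ is a limit of zero-free functions. It vanishes at $s=a$, so it vanishes identically. But for $s_1$ chosen as in the preceding proof, Lemma 7 shows that $\chi_\infty(s_1,\cdot)$ has no root in $|\lambda|<2$. This is a contradiction. ∎

### B. Admissible Growth Rates

For a single input the limitation can be quantified. Fix a matrix $A_0$ with positive off-diagonal entries and Perron root $0$, and a column $B\ge0$ with at least two positive entries. Let $a^*(\mathcal G)$ be the supremum of those $a$ for which $\mathcal G$ admits positive synchronization of the agents $(A_0+aI,B)$. Every smaller $a$ is then admissible, by a shift of $s$.

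The bounds involve the network coherence [17],
$$H=\frac1N\sum_{l\ge2}\frac1{\lambda_l}.$$

**Theorem 9.** *For these agents there are $c,C>0$, depending only on $A_0$, $B$ and $D$, such that every $\mathcal G\in\mathbb G_D$ of diameter at least three satisfies*
$$c\,\lambda_2\ \le\ a^*(\mathcal G)\ \le\ C\,\lambda_2H\log\frac{6D}{\lambda_2}.\tag{12}$$
*The lower bound holds for every diameter. As $N\to\infty$, $a^*$ is of exact order $1/N$ on rings, and of exact order $N^{-2/d}$ on the tori $\mathbb Z_\ell^d$ of fixed dimension $d\ge3$.*

In particular, Theorems 8 and 9 show that $\inf_{\mathcal F}a^*>0$ holds for $\mathcal F\subseteq\mathbb G_D$ exactly when $\mathcal F$ is an expander family.

*Proof.* Let $p>0$ satisfy $p^\top A_0=0$ and $p^\top B=1$. Choose $\varepsilon>0$ such that $A_0-\varepsilon Bp^\top$ is Metzler. Choose $g_0>0$ such that the nonzero eigenvalues of $A_0$ have real part at most $-g_0$.

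**Lower bound in (12).** The static gain $K=(\varepsilon/D)p^\top$ makes the network matrix Metzler. The eigenvalues of $A-\lambda BK$ are those of $A$, with $a$ replaced by $a-\varepsilon\lambda/D$. So every $a<\min(g_0,\varepsilon\lambda_2/D)$ is admissible.

**Upper bound in (12).** Take a protocol that achieves positive synchronization for some $a>0$. Write $\chi=\chi_0(s)+\lambda\chi_1(s)$ and $Z=\chi_0/\chi_1$. By Lemma 1, $Z$ is meromorphic on $\mathbb C_+$, omits $-\lambda_2,\dots,-\lambda_N$, and vanishes at $a$. By Lemma 7 and continuity, $|Z(a+\xi_0)|\ge\lambda_N$, where the value $\infty$ is allowed.

By (4), $1/Z=K(sI-A)^{-1}B$, and therefore
$$p^\top X_\lambda(s)B=\frac{Z}{(s-a)(Z+\lambda)}.$$
The nonnegative function $e^{-at}N^{-1}\sum_ip^\top\Phi_{ii}(t)B$ thus has Laplace transform
$$h(\xi)=\frac1{N\xi}\Big(1+\sum_{l\ge2}\frac{Z(a+\xi)}{Z(a+\xi)+\lambda_l}\Big),\qquad \xi>0.$$
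Hence $h$ is nonincreasing. Also $h(\xi_0)\ge1/(2\xi_0)$, since each fraction is then at least $1/2$. If $|Z(a+\xi)|\le\lambda_2/2$, then $\xi h(\xi)\le2\lambda_2H$. Consequently,
$$0<\xi\le\xi_0\ \text{ and }\ |Z(a+\xi)|\le\lambda_2/2\quad\Longrightarrow\quad \xi\le4\xi_0\lambda_2H.\tag{13}$$

By Lemma 3, the function $w\mapsto Z(aw)$ omits three uniformly separated values in $[-2D,0]$, and it vanishes at $w=1$. Lemma 2 with $m=1$ shows that such functions are equicontinuous in the spherical metric. So there is $c_1\in(0,1)$, depending only on $D$, with $|Z|\le1/2$ on $|s-a|\le c_1a$. In particular, $c_1a<\xi_0$.

On this disc, $V=\log\big(6D/(Z+\lambda_2)\big)$ is holomorphic with positive real part, and $V(a)=\log(6D/\lambda_2)>1$. The Schwarz lemma gives
$$|V(a+\rho c_1a)-V(a)|\le\frac{2\rho}{1-\rho}V(a),\qquad 0<\rho<1.$$
For $\rho=1/(10V(a))$ the right side is less than $1/4$. Hence $|Z(a+\rho c_1a)|\le(e^{1/4}-1)\lambda_2<\lambda_2/2$. Applying (13) with $\xi=\rho c_1a$ proves (12).

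**Upper bound on rings and tori.** On $\mathbb Z_\ell^d$, the numbers $4\sin^2(\pi j/\ell)$ for $j=1,2,3$ are eigenvalues, and the first is $\lambda_2$. So $Z/\lambda_2$ omits three values that tend to $-1,-4,-9$ as $\ell\to\infty$. Equicontinuity now gives $|Z|\le\lambda_2/2$ on a disc $|s-a|\le c_2a$, with $c_2$ independent of $\ell$. Again $c_2a<\xi_0$, and (13) gives $a=O(\lambda_2H)$. The torus spectrum yields
$$H\le\ell^{-d}\sum_{\substack{j\in\mathbb Z^d\setminus\{0\}\\ \|j\|_\infty\le\ell/2}}\frac{\ell^2}{16\|j\|_2^2}.$$
This is $O(\ell)$ for $d=1$ and $O(1)$ for $d\ge3$. For $d\ge3$ the lower bound in (12) matches.

**Lower bound on rings.** Put $\eta=\sqrt{\lambda_2}=2\sin(\pi/N)$, $\vartheta=\varepsilon/(2+\eta)$ and $w=(s-a)/\vartheta$. Use the first-order protocol
$$K(s)=\vartheta\,\frac{w+1+\eta}{w+2\eta}\,p^\top.$$
The poles of mode $\lambda$ lie among the eigenvalues of $A$ other than $a$ and the points $a+\vartheta w$ with
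$$w^2+(2\eta+\lambda)w+\lambda(1+\eta)=0.$$
In the variable $w+\eta/2$, this quadratic has coefficients $1$, $\eta+\lambda$ and $\lambda(1+\eta/2)-3\eta^2/4$. They are positive for $\lambda\ge\eta^2$, so $\operatorname{Re}w<-\eta/2$. The agents therefore synchronize whenever $a<\min(g_0,\varepsilon\eta/8)$.

To check positivity, put $\tilde x_i=e^{-at}x_i$ and $y_i=p^\top\tilde x_i$. Let $Q$ be the cyclic shift, so that $\mathcal L=2I-Q-Q^\top$, and let $v=w+1+\eta$. In the time variable $\vartheta t$, the vector $y$ has Laplace transform $(w+2\eta)\Delta^{-1}y(0)$, where
$$\Delta=(vI-Q)(vI-Q^\top)-\eta^2I.$$
Define
$$\begin{bmatrix}G_+&G_0\\G_0&G_-\end{bmatrix}=\begin{bmatrix}vI-Q&-\eta I\\-\eta I&vI-Q^\top\end{bmatrix}^{-1}.$$
This is the resolvent of a Metzler matrix, so its blocks have nonnegative impulse responses. Explicitly, $G_+=(vI-Q^\top)\Delta^{-1}$, $G_-=(vI-Q)\Delta^{-1}$ and $G_0=\eta\Delta^{-1}$. Multiplying by $\Delta$ verifies that
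$$(w+2+\eta)(w+2\eta)\Delta^{-1}-I=QG_++(Q^\top+\eta I)G_-+\big(Q+(1+\eta)I\big)G_0.$$
In the original time variable, this shows that $\dot y+\varepsilon y\ge0$ whenever $y(0)\ge0$. Since $\dot y_i=e^{-at}u_i$, we have
$$\dot{\tilde x}_i=(A_0-\varepsilon Bp^\top)\tilde x_i+B(\dot y_i+\varepsilon y_i).$$
This is a Metzler system with nonnegative forcing, so the states stay nonnegative. ∎

**Remark 1.** Memory is needed to reach order $1/N$ on rings. With a static gain, positivity requires $BK\ge0$ and $A-2BK$ Metzler. These conditions bound $K$ independently of $N$ and $a$. For $N\ge4$, applying the Metzler matrix $A-\lambda_2BK$ to the right Perron vector of $A_0$ shows that it is Hurwitz only if $a=O(N^{-2})$.

**Remark 2.** Time invariance is essential in Theorem 8. Take a stabilizable agent from this subsection with $a>0$. Under the static gain $(\varepsilon/D)p^\top$, the matrix $e^{-at}\Phi(t)$ tends to a positive limit. The flow of the Riccati protocol [2], multiplied by $e^{-at}$, is bounded and fixes that limit. A single, sufficiently late switch to the Riccati gain therefore preserves positivity and synchronizes the given graph.

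## VI. Examples

**Sensitivity to the input direction.** The agent simulated in [1] is
$$A=\begin{bmatrix}-2.21&2.40\\0.43&-0.44\end{bmatrix},\qquad B=\begin{bmatrix}0.27\\0\end{bmatrix}.$$
It is irreducible, controllable and exponentially unstable, with $r=1$. Every connected graph therefore admits positive synchronization. If the zero in $B$ is replaced by any positive number, the agent stays positive and stabilizable, but $r=0$. By Theorem 8, no protocol (2) of any order then works on sufficiently large paths, rings or square grids.

**An agent that needs memory.** Let
$$A=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad B=e_1.$$
On a path with $N\ge3$, a static gain that preserves positivity makes $A-\lambda_2BK$ Metzler with a diagonal entry equal to $1$. Such a matrix is not Hurwitz. Protocol 1 nevertheless succeeds on every connected graph.

**A repeated eigenvalue.** Let $A=I_3+\mathbf 1\mathbf 1^\top$ and $B=[\,e_1\ \ \ e_2+2e_3\,]$. The pair is controllable and $r=1$, but $\operatorname{mult}(1)=2$. By Theorem 4(b), positive synchronization by (2) is impossible on long paths.

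## VII. Conclusions

For common linear time-invariant protocols and the agents of Corollary 5, positivity adds one condition to stabilizability: enough states must be directly actuated. When the condition holds, every connected undirected graph admits positive synchronization. When an exponentially unstable agent has no directly actuated state, networks in $\mathbb G_D$ must be expanders, whatever the controller order.

Several cases remain open. The sufficiency proof does not cover reducible agents or imaginary-axis eigenvalues of multiplicity greater than $r$, and it gives no useful bound on the controller order. The constant in Theorem 8 comes from a compactness argument. The exact order of $a^*$ on two-dimensional tori is not determined, and directed graphs are not treated.
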